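# Worst-Case Open-Loop Identification of Switched ARX Systems: the $n^{-1/2}$ Threshold and the Exponential Price Beyond It

Claude

*Autonomous unpublished manuscript*

**Abstract:** Suppose a switched ARX system of order $n$ follows one stable, well-conditioned subsystem except at a fraction $\beta$ of the samples. We ask how accurately this subsystem can be identified from bounded signals when the input is designed in advance and the switching is arbitrary. If $\beta$ and the noise level are at most $c/\sqrt n$, a random binary input of polynomial length makes the $\ell_1$-norm estimator accurate to a constant multiple of the noise level. No method improves the order of this threshold. For every bounded input of any length, every estimator, even one that knows the switching sequence, amplifies small noise by at least $c\exp(c\beta^2n)$ in the worst case when the number of subsystems is unrestricted. Three affine subsystems already force $c\exp(c\min\{\beta^2n,\sqrt{\beta n}\})$. For models with one input lag and $\beta$ below a constant, an $\ell_0$-norm estimator attains the first exponent up to a factor $O(\log(1/\beta))$.

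*Keywords:* Switched ARX systems, input design, persistence of excitation, sparse optimization, worst-case identification

## 1. INTRODUCTION

Sparse optimization identifies a switched system one subsystem at a time. The samples of the most frequent subsystem are fitted, and the others are treated as outliers. The approach was introduced by Bako (2011). Unlike the algebraic method of Vidal et al. (2003), it leads to linear programs whose size does not depend on the number of subsystems. Its guarantees depend on how well the data are excited.

Jiang and Fang (2015) showed that the $\ell_1$-norm estimator is robust to bounded noise if the data matrix has a property called $k$-balance. They left open how to design inputs with this property, and noted that switched ARX (SARX) systems violate their assumption of independent regressors. For independent Gaussian regressors, any outlier fraction below about $0.239$ is tolerated in every dimension (Dwork et al. (2007); see also Candès and Tao (2005); Karmalkar and Price (2019)). Xu et al. (2014) treated Gaussian Toeplitz regressors of fixed order, and Kim and Lavaei (2024) treated state-space systems attacked at random times. The conditions of Bako and Ohlsson (2016) and Mu et al. (2022) are imposed on the recorded regressors. In an SARX system, however, the switching itself shapes these regressors, so it is unclear whether any input can enforce such conditions with a useful margin.

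In this paper we show that an open-loop input can do so only when switching is rare, and we quantify the loss otherwise. The mechanism is as follows. In a typical frequency band of relative width $\beta^2$, a bounded signal has amplitude $O(\beta)$. Changing a fraction $\beta$ of its samples therefore suffices to empty the band. A filter of length $n$ tuned to that band attenuates the remaining signal by $\exp(-c\beta^2n)$, so it can be added to the autoregressive coefficients almost without trace. Under the boundedness and conditioning assumptions of Section 2, we prove the following.

- If $\beta$ and the noise level are at most $c/\sqrt n$, one binary input of length $O(n^2\log n)$ gives $k$-balance for all switching sequences and any number of subsystems.
- If $\beta\ge C/\sqrt n$, the $\ell_1$-norm estimator can fail without noise, for every bounded input of length at least $n^{3/2}$.
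- For every bounded open-loop input and every estimator, the worst-case noise gain is at least $c\exp(c\beta^2n)$. Three affine subsystems suffice when $\beta\le n^{-1/3}$.
- With one input lag and $\beta$ below a constant, the gain $C\exp(C\beta^2n\log(1/\beta))$ is achievable.

Exponential difficulty is known for weakly controllable linear systems (Tsiamis and Pappas (2021)). Here it arises although the subsystem to be identified is perfectly conditioned and may generate 99% of the data.

Section 2 formulates the problem. Sections 3 and 4 analyze the $\ell_0$-norm and $\ell_1$-norm estimators. Section 5 proves the lower bound and collects the main result in Corollary 15. Section 6 concludes.

**Notation:** The delay operator is $q$, and $\Delta=1-q$. Polynomials and power series in $q$ are identified with their coefficient sequences, and $*$ denotes convolution. The number of nonzero entries of $x$ is $\|x\|_0$, and $x_{\mathcal K}$ is its restriction to $\mathcal K$. Positive constants $c,C$ may change from line to line. In Sections 2–4 and Corollary 15 they depend only on the constant $L$ below. In Lemma 13 and Theorem 14 they are absolute.

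## 2. PROBLEM FORMULATION

Consider the SARX system with offsets (Paoletti et al. (2007))

$$y(t)=\theta_{\sigma(t)}^T\varphi(t)+d_{\sigma(t)}+e(t),\qquad t=1,\dots,N,\tag{1}$$

$$\varphi(t)=[y(t-1),\dots,y(t-n),u(t-1),\dots,u(t-m)]^T,$$

where $1\le m\le n$ and $\sigma(t)\in\{1,\dots,s\}$. The first subsystem is linear, that is, $d_1=0$. Our aim is to estimate $\theta_1=[a_1,\dots,a_n,b_1,\dots,b_m]^T$. Put $\mathcal I_1=\{t:\sigma(t)=1\}$, $X=[\varphi(1)\cdots\varphi(N)]$ and $Y=[y(1)\cdots y(N)]^T$. Fix $L\ge2$ and $0<\beta\le1/2$.

*Assumption 1.* (Signals). All recorded values, including the initial ones, satisfy $|u(t)|\le1$ and $|y(t)|\le L$. Moreover, $|e(t)|\le\rho$ and $|\mathcal I_1|\ge(1-\beta)N$.

Let $A=1-\sum a_jq^j$ and $B=\sum b_jq^j$. For $z\in\mathbb R^{n+m}$, let $Z_a=\sum_{j=1}^nz_jq^j$ and $Z_b=\sum_{j=1}^mz_{n+j}q^j$.

*Assumption 2.* (Dominant subsystem). We have $\|\theta_1\|_1\le L$, $\|1/A\|_1\le L$, and $\|Z_aB+Z_bA\|_2\ge\|z\|_2/L$ for all $z$.

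These conditions express stability and a well-conditioned Sylvester matrix. Nothing is required of the other subsystems beyond Assumption 1.

*Definition 3.* The optimal noise gain is

$$\Gamma_s(n,\beta)=\inf_{N,\,u,\,\hat\theta}\ \limsup_{\rho\to0}\ \frac1\rho\,\sup\|\hat\theta-\theta_1\|_2 .$$

The infimum is over all lengths, all inputs fixed in advance and all estimators. The supremum is over all systems with at most $s$ subsystems, switching sequences, initial outputs and noises satisfying Assumptions 1 and 2. We write $s=\infty$ if the number of subsystems is unrestricted.

The worst switching sequence may thus depend on the whole input. All our negative results use the following system.

*Example 4.* The dominant subsystem is the delay $y(t)=u(t-m)$. The other subsystems are constants $y(t)=d_i\in[-M,M]$, where $M\ge2$ is an absolute constant fixed in Section 5. For $s=3$, these constants are $\pm M$. Here $z\mapsto Z_aB+Z_bA$ is an isometry. Assumption 2 holds, and it still holds if $a=0$ is replaced by any $a$ with $\|a\|_1\le1/2$.

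The positive results use the following input.

*Assumption 5.* (Inputs). The values $u(t)$ are independent and uniform on $\{-1,1\}$.

It is convenient to analyze this input cyclically. Let $N>2n$, regard $(u(t))_{t=1}^N$ and $(y(t))_{t=1}^N$ as vectors indexed by $\mathbb Z/N\mathbb Z$, and reduce all filters modulo $q^N-1$. For a unit vector $z$, put

$$R=Z_aB+Z_bA,\quad g=R/A,\quad x=Z_a*y+Z_b*u,\quad w=A*y-B*u.$$

Let $\mathcal G$ be the set of all such $g$, as $z$ ranges over unit vectors and $\theta_1$ satisfies Assumption 2.

*Lemma 6.* Under Assumptions 1 and 2, the following hold.

(i) For $t>n$ we have $x(t)=z^T\varphi(t)$, and $|w(t)|\le\rho$ if also $t\in\mathcal I_1$. Further, $\|w\|_\infty\le2L^2$ and
$$x=g*u+(Z_a/A)*w.\tag{2}$$

(ii) Every $g\in\mathcal G$ satisfies $c\le\|g\|_2\le C$ and $\|g\|_1\le C\sqrt n$.

(iii) For $0<\varepsilon<1$, $\mathcal G$ contains an $\varepsilon$-net in $\ell_1$-norm with at most $(Cn/\varepsilon)^{4n}$ elements.

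**Proof.** For $t>n$, the convolutions defining $x$ and $w$ do not wrap around. This and $y=(1/A)*(B*u+w)$ give (i). Part (ii) follows from $\|R\|_2/\|A\|_1\le\|g\|_2\le L\|R\|_2$ and $\|z\|_1\le\sqrt{2n}$. Finally, $1/A-1/A'=(A'-A)/(AA')$ shows that $(\theta_1,z)\mapsto g$ is $Cn$-Lipschitz from $\ell_2$ to $\ell_1$. Its domain lies in a ball of radius $C$ and dimension at most $4n$, which proves (iii). ∎

## 3. $\ell_0$-NORM MINIMIZATION APPROACH

In this section $m=1$. We study the estimator

$$\hat\theta\in\arg\min_{\|\theta\|_1\le L}\ \big|\{t:|y(t)-\theta^T\varphi(t)|>\rho\}\big|.\tag{3}$$

No efficient implementation is claimed. The analysis keeps only every $D$-th sample, which reduces the effective order from $n$ to $n/D$.

*Lemma 7.* Let $R\neq0$ be a real sequence supported on $n+1$ consecutive integers. Let $\mathcal T$ be a finite subset of a residue class modulo $D$. Then the Gram determinant of the sequences $R(t-\cdot)$, $t\in\mathcal T$, is at least $(4^{-n/D}\|R\|_2^2)^{|\mathcal T|}$.

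**Proof.** The Gram matrix of the whole residue class is Toeplitz. Its symbol is a nonnegative trigonometric polynomial of degree $d\le n/D$ and mean $\|R\|_2^2$. By the Fejér–Riesz theorem, the symbol equals $|p|^2$ for a polynomial $p$ of degree $d$ without zeros in the open unit disc. Expressing the coefficients through the roots gives $|p_j|\le\binom dj|p_0|$, as in Mahler (1960). Hence $\|R\|_2^2=\|p\|_2^2\le4^d|p_0|^2$.

The shifts of $p$ have the same Gram matrix, and form a triangular matrix with diagonal $p_0$. By the Cauchy–Binet formula, the determinant is at least $|p_0|^{2|\mathcal T|}$. ∎

We use the concentration inequality of Talagrand (1996). If $F:\mathbb R^N\to\mathbb R$ is convex and 1-Lipschitz, then under Assumption 5,

$$\mathbb P\{|F(u)-\mathbb EF(u)|\ge r\}\le Ce^{-cr^2}\quad\text{for all }r\ge0.\tag{4}$$

*Lemma 8.* There are constants $c_1,\beta_0\in(0,1/e]$ with the following property. Let $m=1$ and $\beta\le\beta_0$. Let $D$ be the largest power of two not exceeding $c_1/(\beta^2\log(1/\beta))$, and let $N\ge Cn^2\beta^{-4}$ be a power of two. Under Assumption 5, with probability at least $1-e^{-\beta^3N/2}$,

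$$\max_{t\in\mathcal J}|(g*(u+f))(t)|\ge c\,4^{-n/D}\tag{5}$$

for all $g\in\mathcal G$, all $\mathcal J\subseteq(n,N]$ with $|\mathcal J|\ge(1-3\beta)N$, and all $f$ with $\|f\|_\infty\le2L^3$ and $\|f\|_0\le2\beta N$.

**Proof.** First fix $g$. Put $P=N/D$ and $H=\beta\log(1/\beta)$. Let $\mathcal C_r$ be the residue class $r$ modulo $D$. Let $\lambda_r(t)$ be the $t$-th diagonal entry of the orthogonal projection onto the span of $\{g(t'-\cdot):t'\in\mathcal C_r\}$. By cyclic symmetry, $\lambda_r(t)=\lambda_0(t-r)$ and $\lambda_0$ is $D$-periodic. Since the projection has rank at most $P$,

$$\sum_t\lambda_r(t)\le P,\qquad\sum_r\lambda_r(t)\le1.\tag{6}$$

*Step 1: a well-observed subspace.* Let $\mathcal T\subseteq\mathcal C_r\cap(n,N]$ have at least $(1-9\beta)P$ elements. Let $G$ be the matrix with rows $g(t-\cdot)$, $t\in\mathcal T$.

Convolution with $A$ has operator norm at most $2L$. Hence $GG^T$ dominates $(2L)^{-2}$ times the Gram matrix of the rows $R(t-\cdot)$. These rows are supported in $[0,N-1]$, so Lemma 7 gives
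$$\det GG^T\ge(c4^{-n/D})^{|\mathcal T|}.$$
Also $\operatorname{Tr}GG^T\le C|\mathcal T|$, so any product of eigenvalues is at most $e^{C|\mathcal T|}$. It follows that the $\lceil|\mathcal T|/2\rceil$-th largest eigenvalue is at least $c16^{-n/D}$.

Let $\Pi$ project onto the top $\lceil|\mathcal T|/2\rceil$ right singular vectors of $G$. Then

$$\operatorname{rank}\Pi\ge P/4,\qquad\Pi_{tt}\le\lambda_r(t),\qquad\|\Pi v\|_2\le C4^{n/D}\|Gv\|_2\ \text{ for all }v.\tag{7}$$

*Step 2: the projected input is large and spread out.* Put $\xi=\Pi u$ and $\kappa=\sqrt{2\log(1/\beta)}$. Both $\|\xi\|_2$ and $\|(|\xi|-\kappa\sqrt{\lambda_r})_+\|_2$ are convex 1-Lipschitz functions of $u$. The first has mean square at least $P/4$. By Hoeffding's inequality and (6), the second has mean square at most $4e^{-\kappa^2/2}P=4\beta P$. For small $\beta_0$, (4) therefore gives

$$\|\xi\|_2\ge\sqrt P/3,\qquad\|(|\xi|-\kappa\sqrt{\lambda_r})_+\|_2\le C\sqrt{HP},\tag{8}$$

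except with probability $Ce^{-10HP}$. There are at most $De^{9HP}$ pairs $(r,\mathcal T)$. Thus (8) holds for all of them, except with probability $CDe^{-HP}\le C\beta^{-2}e^{-\beta^3N}$.

*Step 3: a sparse bounded signal cannot cancel it.* Suppose $|g*(u+f)|\le\tau$ on $\mathcal J$, where $\tau=c4^{-n/D}$. By (6), the average of $\sqrt{\lambda_r(t)}$ over $r$ is at most $D^{-1/2}$. Markov's inequality then gives a class $r$ with

$$|\mathcal C_r\setminus\mathcal J|\le9\beta P,\qquad\sum_t|f(t)|\sqrt{\lambda_r(t)}\le\frac{3\|f\|_1}{\sqrt D}\le C\beta P\sqrt D.$$

Take $\mathcal T=\mathcal C_r\cap\mathcal J$. If the constant in $\tau$ is small, (7) and (8) give $\|\Pi(u+f)\|_2\le\|\xi\|_2/2$. Since $\langle\xi,u\rangle=\|\xi\|_2^2$, we obtain $|\langle\xi,f\rangle|\ge\|\xi\|_2^2/2\ge P/18$. On the other hand, (8) and $\|f\|_2\le C\sqrt{\beta PD}$ give

$$|\langle\xi,f\rangle|\le C\kappa\beta P\sqrt D+C\sqrt{\beta PD}\sqrt{HP}\le CP\sqrt{D\beta^2\log(1/\beta)}\le CP\sqrt{c_1}.$$

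This is a contradiction when $c_1$ is small.

Finally, apply this argument to a net of $\mathcal G$ with mesh $\tau/(2+4L^3)$. By Lemma 6(iii), the net has at most $e^{Cn^2}$ elements. A union bound proves (5), with $\tau/2$ on the right. ∎

*Theorem 9.* Let $m=1$, and let $\beta$ and $N$ be as in Lemma 8. Under Assumption 5, with probability at least $1-e^{-\beta^3N/2}$, every solution of (3) satisfies

$$\|\hat\theta-\theta_1\|_2\le C\sqrt n\,\exp\!\big(C\beta^2n\log(1/\beta)\big)\,\rho,$$

simultaneously for all data satisfying Assumptions 1 and 2.

**Proof.** Let $\delta=\|\hat\theta-\theta_1\|_2\le2L$. Assume $\delta>0$ and put $z=(\hat\theta-\theta_1)/\delta$. Let $\mathcal J$ be the set of $t\in\mathcal I_1\cap(n,N]$ at which the residual of $\hat\theta$ is at most $\rho$ in magnitude. By optimality, $|\mathcal J|\ge(1-2\beta)N-n\ge(1-3\beta)N$. On $\mathcal J$ we have $|x|\le2\rho/\delta$.

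Since $m=1$, we have $R=q(b_1Z_a+z_{n+1}A)$, and Assumption 2 implies $|b_1|\ge1/L$. Equation (2) becomes

$$x=g*(u+q^{-1}w/b_1)-z_{n+1}w/b_1.$$

Let $w'$ equal $w$ outside $\mathcal I_1\cap(n,N]$ and zero on that set, so that $\|w-w'\|_\infty\le\rho$. Then $f=q^{-1}w'/b_1$ is admissible in Lemma 8. On $\mathcal J$,

$$|g*(u+f)|\le2\rho/\delta+C\sqrt n\,\rho\le C\sqrt n\,\rho/\delta.$$

Now (5) gives $\delta\le C\sqrt n\,4^{n/D}\rho$. ∎

## 4. $\ell_1$-NORM MINIMIZATION APPROACH

We turn to the linear program

$$\hat\theta\in\arg\min_\theta\|Y-X^T\theta\|_1.\tag{9}$$

*Definition 10.* (Jiang and Fang (2015)). The matrix $X^T$ is $k$-balanced with margin $\varsigma$ if
$$\|(X^Tz)_{\mathcal K}\|_1+\varsigma\|z\|_2<\|(X^Tz)_{\mathcal K^c}\|_1$$
whenever $z\ne0$ and $|\mathcal K|\le k$.

*Theorem 11.* There is a constant $c_0\in(0,1]$ such that the following holds for $\beta,\rho\le c_0/\sqrt n$ and $N\ge Cn^2\log(2n)$. Under Assumption 5, with probability at least $1-e^{-cN/n}$, all data satisfying Assumptions 1 and 2 are $\lfloor\beta N\rfloor$-balanced with margin $cN$. On this event, every solution of (9) satisfies $\|\hat\theta-\theta_1\|_2\le C\rho$.

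**Proof.** Fix $g\in\mathcal G$. Khintchine's inequality gives $\mathbb E\|g*u\|_1\ge cN$. Changing one input value changes $\|g*u\|_1$ by at most $2\|g\|_1\le C\sqrt n$. By the bounded differences inequality, $\|g*u\|_1$ is at least half its mean, except with probability $e^{-cN/n}$. A union bound over a net of small constant mesh gives $\|g*u\|_1\ge c_2N$ for all $g\in\mathcal G$, with the stated probability.

Let $\|z\|_2=1$. Every entry of $x$ and of $X^Tz$ is at most $L\sqrt{2n}$ in magnitude. Also $\|Z_a/A\|_1\le L\sqrt n$ and $\|w\|_1\le C(\beta N+n)+\rho N$. For $|\mathcal K|\le\beta N$, (2) yields

$$\|X^Tz\|_1-2\|(X^Tz)_{\mathcal K}\|_1\ge c_2N-C\sqrt n\,(\beta N+n+\rho N)>c_2N/2.$$

This is the balance property.

The last step is that of Jiang and Fang (2015, Theorem 19). For $z=\hat\theta-\theta_1$, optimality and the triangle inequality give
$$\|(X^Tz)_{\mathcal I_1}\|_1-\|(X^Tz)_{\mathcal I_1^c}\|_1\le2\rho N.$$
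Hence $\|z\|_2\le4\rho/c_2$. ∎

The restriction on $\beta$ is needed even without noise.

*Theorem 12.* Let $C/\sqrt n\le\beta\le1/2$ and $N\ge n^{3/2}$. For every input with $|u|\le1$, the system of Example 4 with $s=3$ has a noise-free trajectory with $|\mathcal I_1|\ge(1-\beta)N$ for which $\theta_1$ does not solve (9).

**Proof.** Let $v(t)=u(t-m)$ on $[1,N]$ and $v=0$ elsewhere. The mean over $\omega\in[0,2\pi)$ of
$$\sum_t\Big|\sum_{j=1}^n(1-j/n)e^{i\omega j}v(t-j)\Big|^2$$
is at most $nN$. Choose $\omega\in[\pi/3,2\pi/3]$ at which it is at most $6nN$. Set $z_j=(1-j/n)\cos\omega j$ for $j\le n$, and $Z_b=0$.

Let $K=\lfloor\beta N\rfloor\ge2n$. Let $\epsilon(t)\in\{\pm1\}$ be a sign of $\cos\omega t$ on $[1,K]$, and put $\epsilon=0$ elsewhere. Start from zero outputs, and take $y=M\epsilon$ on $[1,K]$ and $y=v$ afterwards. The residual of $\theta_1$ has sign $\epsilon$ on $[1,K]$ and vanishes afterwards. With $x=X^Tz$, the derivative of the objective at $\theta_1$ in direction $z$ is

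$$-\sum_{t\le K}\epsilon(t)x(t)+\sum_{t>K}|x(t)|.\tag{10}$$

The second sum is at most $N\sqrt{6n}+Mn^2$. For the first, expanding the squares gives

$$K+\frac2M\sum_{t\le K}\epsilon(t)x(t)=\frac1n\sum_{l\in\mathbb Z}\Big|\sum_{l<t\le l+n}\epsilon(t)e^{i\omega t}\Big|^2.$$

One of any two consecutive values of $|\cos\omega t|$ is at least $1/2$. The terms with $0\le l\le K-n$ therefore make the right side at least $cnK$. Thus (10) is negative when $C$ is large. ∎

## 5. LIMITS OF INPUT DESIGN

We now show that switching can destroy the excitation produced by any bounded input. To work with only three subsystems, we need a result on sigma-delta quantization.

*Lemma 13.* (Güntürk (2003)). Let $k\ge1$, and let $(p_i)_{i\ge0}$ be real with $|p_i|\le1/2$. There are signs $\epsilon_i\in\{\pm1\}$ and a sequence $\nu$, zero at negative indices, such that $\epsilon_i-p_i=(\Delta^k\nu)_i$ for $i\ge0$ and $\|\nu\|_\infty\le(Ck)^k$.

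Put $k_\infty=\beta^2n$ and $k_3=\min\{\beta^2n,\sqrt{\beta n}\}$.

*Theorem 14.* Let $s\in\{3,\infty\}$. For every $N$ and every input with $|u|\le1$, the system of Example 4 has a noise-free trajectory, with suitable initial outputs, such that $|y|\le M$, $|\mathcal I_1|\ge(1-\beta)N$ and

$$\max_{1\le t\le N}|z^T\varphi(t)|\le Ce^{-ck_s}\|z\|_2\tag{11}$$

for some $z\ne0$ with $Z_b=0$.

**Proof.** If $N<n$, some such $z$ satisfies $X^Tz=0$. If $k_s\le C$, use zero initial outputs, no switching and the first unit vector. We may therefore assume that $N\ge n$ and that $k_s$ is large.

All sequences are now indexed by $\mathbb Z$. Write $f_\omega(t)=e^{-i\omega t}f(t)$ and $\hat f(\xi)=\sum_tf(t)e^{-i\xi t}$. Let $v(t)=u(t-m)$ on $[1,N]$ and $v=0$ elsewhere. We construct $y$ on the window $\mathcal W=[1-n,N]$ by changing few entries of $v$.

*Step 1: filters.* Let $\ell$ be the least power of four with $\ell\ge C_1/\beta^2$, and let $\eta=C_2/\ell$. The constant $C_2\ge200\pi$ is chosen first, and $C_1$ is then taken sufficiently large. Put $k=\lfloor ck_s\rfloor\ge1$ and $h=\lfloor n/(4k)\rfloor$, with $c$ small enough that $h\ge\ell$.

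Let $\chi_h$ equal $1/h$ on $[0,h-1]$ and zero elsewhere, and define
$$\psi_0=\chi_\ell^{*3},\qquad\psi_1=\chi_h^{*k},\qquad\psi=\psi_0*\psi_1.$$
Then $\psi$ is a probability distribution supported in $[0,n-1]$.

Fix a smooth even function $0\le\vartheta\le1$ that equals 1 on $[-1,1]$ and vanishes outside $[-2,2]$. Define $V$ and $V'$ by $\hat V(\xi)=\vartheta(\xi/\eta)$ and $\hat V'(\xi)=\vartheta(2\xi/\eta)$. They are rescaled samples of a Schwartz function, so
$$\|V\|_1\le C,\qquad\|\Delta V\|_1\le C\eta,\qquad\sum_t|tV'(t)|\le C/\eta.$$
Since $\sum_tV'(t)=1$, for large $C_2$ we have
$$\|(1-V')*\chi_h\|_1\le\sum_t|V'(t)|\,\frac{2|t|}h\le\frac1e.$$
Also $(1-V)*V'=0$, so $1-V=(1-V)*(1-V')^{*k}$. Hence $\|(1-V)*\psi_1\|_1\le Ce^{-k}$, and every bounded $f$ satisfies

$$\|\psi*(1-V)*f\|_\infty\le Ce^{-k}\|\psi_0*f\|_\infty.\tag{12}$$

*Step 2: a weakly excited rational frequency.* Cover $[1,N]$ by at most $2N/\ell$ consecutive blocks $I$ of length $\ell$. For $0\le j\le J=\log_2\ell-1$, let $\Pi_j$ be the orthogonal projection onto functions that are affine on each of the $2^j$ dyadic subintervals of $I$. These projections are nested, $\Pi_j$ has rank $2^{j+1}$, and $\Pi_J$ is the identity. On a subinterval of length $p$, the diagonal entries are at most $4/p$. Consequently $\|\Pi_jf\|_\infty\le2\|f\|_\infty$.

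For $\omega_0$ uniform on $[0,2\pi)$, define
$$\Lambda_I^2=1+\sum_j4^{-j}\|\Pi_j(v_{\omega_0}|_I)\|_2^2.$$
Averaging over $\omega_0$ removes the off-diagonal entries of $\Pi_j$. Thus $\mathbb E\|\Pi_j(v_{\omega_0}|_I)\|_2^2\le2^{j+1}$ and $\mathbb E\Lambda_I^2\le5$. By Markov's inequality and Parseval's identity, each of the bounds

$$\sum_I\Lambda_I^2\le\frac{500N}\ell,\qquad\frac1{2\pi}\int_{|\xi-\omega_0|\le3\eta}|\hat v(\xi)|^2d\xi\le50\eta N\tag{13}$$

fails with probability at most $1/50$.

Dirichlet's theorem gives integers $a$ and $1\le D\le\sqrt\ell$ with $|\omega_0/2\pi-a/D|\le1/(D\sqrt\ell)$. The probability that such an approximation exists with $D\le\sqrt\ell/100$ is at most $1/50$. The interval $[2\pi/5,3\pi/5]$ has probability $1/10$, so it contains an $\omega_0$ outside all three exceptional sets. Fix it and put $\omega=2\pi a/D$. Then

$$\sqrt\ell/100<D\le\sqrt\ell,\qquad|\omega-\omega_0|\le\eta,\qquad\omega\in[\pi/3,2\pi/3].$$

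*Step 3: a bounded correction of small total size.* On block $I$, let $j$ be the least index with $2^j\ge\Lambda_I$, or $j=J$ if there is none. Set
$$F_0(t)=e^{-i(\omega-\omega_0)t}\,\Pi_j(v_{\omega_0}|_I)(t),\qquad t\in I,$$
and $F_0=0$ outside the blocks. Then $\|F_0\|_\infty\le2$. Its $\ell_1$-norm on $I$ is at most $\sqrt\ell\,2^j\Lambda_I\le2\sqrt\ell\,\Lambda_I^2$. By (13), $\|F_0\|_1\le CN/\sqrt\ell$.

For fixed $t$, put $\gamma(t')=\psi_0(t-t')e^{-i(\omega-\omega_0)t'}$. Up to a shift, a reflection and a unimodular factor, $\gamma$ is a convolution of three modulated copies of $\chi_\ell$. Each copy has supremum $1/\ell$ and total variation at most $C/\ell$. Thus $\|\Delta^2\gamma\|_\infty\le C\ell^{-3}$, which gives $\|(1-\Pi_l)(\gamma|_I)\|_2\le C\ell^{-1/2}4^{-l}$.

Write $1-\Pi_j=\sum_{l=j}^{J-1}(1-\Pi_l)\Pi_{l+1}$. The contribution of $I$ to $(\psi_0*(v_\omega-F_0))(t)$ is then at most
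$$C\ell^{-1/2}\sum_{l=j}^{J-1}4^{-l}2^{l+1}\Lambda_I\le C\ell^{-1/2}.$$
At most four blocks contribute.

Now put $F=F_0+V*(v_\omega-F_0)$, so that $v_\omega-F=(1-V)*(v_\omega-F_0)$. By (13), $\|V*v_\omega\|_2^2\le50\eta N$. Together with (12) and the Cauchy–Schwarz inequality, this yields

$$\|F\|_\infty\le C,\qquad\sum_{t\in\mathcal W}|F(t)|\le\frac{CN}{\sqrt\ell},\qquad\|\psi*(v_\omega-F)\|_\infty\le\frac{Ce^{-k}}{\sqrt\ell}.\tag{14}$$

*Step 4: realizing the correction by rare switches.* We keep a running sum bounded, as is done in spectral-null coding (Marcus and Siegel (1987)). Reserve the times $\mathcal L=D\mathbb Z\cup(D\mathbb Z+1)$ for Step 5. Let $E=F-v_\omega1_{\mathcal L}$. Choose an absolute constant $C_3\ge\max\{1,\|E\|_\infty\}$, and set $M=1+64C_3$ and $T=4(M+1)$.

Starting from $S(-n)=0$, proceed through $t\in\mathcal W$. Put $\alpha(t)=\operatorname{Re}(\overline{S(t-1)}e^{-i\omega t})$. Call $t$ *active* if
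$$t\notin\mathcal L,\qquad|S(t-1)|\ge T,\qquad|\alpha(t)|\ge|S(t-1)|/4.$$
Set $y'(t)=0$ on $\mathcal L$, $y'(t)=-M\operatorname{sign}\alpha(t)$ at active times, and $y'(t)=v(t)$ otherwise. Then define $S(t)$ by

$$y'_\omega(t)=v_\omega(t)-F(t)+\Delta S(t).\tag{15}$$

At an inactive time, $\Delta S=E$. At an active time, $r=y'(t)-v(t)$ has sign opposite to $\alpha(t)$, and $M-1\le|r|\le M+1$. Writing $S=S(t-1)$, we get
$$|S+re^{-i\omega t}|^2\le|S|^2-|r||S|/2+r^2\le(|S|-|r|/8)^2.$$
Hence $|S(t)|\le|S(t-1)|+|E(t)|-8C_3$ at active times. Summing over $\mathcal W$ bounds the number of active times by $\sum_{\mathcal W}|E|$. By (14), the active and reserved times together number at most $CN/\sqrt\ell\le\beta N$.

We claim that $S$ is bounded. Suppose $|S(t_0)|\ge T+5C_3$ and none of the next five times is active. Then $S$ stays within $5C_3$ of $S(t_0)$. The five times contain two consecutive unreserved ones. Since $\omega\in[\pi/3,2\pi/3]$, at one of these two
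$$|\alpha(t)|\ge|S(t_0)|/2-5C_3\ge|S(t-1)|/4.$$
That time is active, a contradiction. So $|S|$ decreases over five steps whenever it starts above $T+5C_3$, and $|S|\le T+15C_3$ on $\mathcal W$. Extend $S$ by zero.

*Step 5: removing the rounding error.* Let $p=V*\Delta S$. Then $\|p\|_\infty\le C\eta$, and the spectrum of $p$ lies in $[-2\eta,2\eta]$. Write
$$-Dp=p^{(0)}+e^{-i\omega}p^{(1)}$$
with real sequences $p^{(0)},p^{(1)}$. Their spectra lie in the same interval. Since $|\sin\omega|\ge1/2$, they satisfy $\|p^{(j)}\|_\infty\le CD\eta\le C/\sqrt\ell\le M/2$. Put
$$f=p^{(0)}1_{D\mathbb Z}+p^{(1)}1_{D\mathbb Z+1},\qquad y=y'+f.$$

On $D\mathbb Z+j$ we have $e^{-i\omega t}=e^{-i\omega j}$. Expand the two indicator functions into the characters $e^{2\pi ilt/D}$. The terms with $l=0$ contribute exactly $-p$ to $f_\omega$. All other terms have spectrum at distance at least $2\pi/D-2\eta>2\eta$ from zero. Therefore $V*(f_\omega+p)=0$, and (15) gives, on $\mathcal W$,

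$$y_\omega=(v_\omega-F)+(1-V)*(\Delta S+f_\omega+p).$$

Here $\|\psi_0*\Delta S\|_\infty\le C/\ell$ and $\|f_\omega+p\|_\infty\le C/\sqrt\ell$. By (12) and (14),

$$|(\psi*y_\omega)(t-1)|\le Cke^{-k}/\sqrt\ell,\qquad1\le t\le N.\tag{16}$$

This completes the trajectory for $s=\infty$.

For $s=3$, apply Lemma 13 to $p^{(j)}/M$ along $D\mathbb Z+j$, starting before $\mathcal W$. Replace the reserved values of $y$ by the resulting values $\pm M$. On $\mathcal W$, this adds $M\sum_{j=0}^1e^{-i\omega j}(1-q^D)^k\nu^{(j)}$ to $y_\omega$, where $\|\nu^{(j)}\|_\infty\le(Ck)^k$. Since $\|(1-q^D)\chi_h\|_1\le2D/h$, the left side of (16) changes by at most $2M(CkD/h)^k$.

The choice $k\le c\sqrt{\beta n}$ makes $CkD/h\le1/e$, and $D/h\le1/\sqrt\ell$. Using the first bound for $k-1$ factors and the second for the remaining factor shows that (16) still holds.

*Step 6: the unexcited direction.* We have
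$$\sum_{j=1}^n\psi(j-1)e^{i\omega j}y(t-j)=e^{i\omega t}(\psi*y_\omega)(t-1).$$
One of $\sum_j\psi(j-1)\cos^2\omega j$ and $\sum_j\psi(j-1)\sin^2\omega j$ is at least $1/2$. Take $z_j=\psi(j-1)\cos\omega j$ or $z_j=\psi(j-1)\sin\omega j$ accordingly. Then

$$\|z\|_1\le1,\qquad|Z_a(e^{i\omega})|\ge1/2,\qquad\|z\|_2\ge1/(2\sqrt n).\tag{17}$$

By (16), $|z^T\varphi(t)|\le Cke^{-k}\beta\sqrt n\,\|z\|_2$. Since $\beta\sqrt n\le k_s\le Ck$, (11) follows. ∎

*Corollary 15.* (Main result). Fix $L\ge M$.

(i) For $1\le m\le n$ and $\beta\le c_0/\sqrt n$, we have $\Gamma_\infty(n,\beta)\le C$. The $\ell_1$-norm estimator achieves this bound.

(ii) For $1\le m\le n$ and $\beta\le1/2$,
$$\Gamma_\infty(n,\beta)\ge c\,e^{c\beta^2n},\qquad\Gamma_3(n,\beta)\ge c\,e^{c\min\{\beta^2n,\sqrt{\beta n}\}}.$$
These bounds hold even if the estimator is given the switching sequence and all other subsystems.

(iii) For $m=1$ and $\beta\le\beta_0$,
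$$c\,e^{c\beta^2n}\le\Gamma_\infty(n,\beta)\le C\,e^{C\beta^2n\log(1/\beta)}.$$

**Proof.** Part (i) follows from Theorem 11.

For (ii), take the trajectory of Theorem 14, normalize $z$ to unit length, and let $\varepsilon=Ce^{-ck_s}$ be the bound in (11). Replace $\theta_1$ by $\theta_1+(\rho/\varepsilon)z$, and use the noise $-(\rho/\varepsilon)z^T\varphi(t)$ on $\mathcal I_1$ and zero elsewhere. The data, the switching and the other subsystems are unchanged. For small $\rho$, both explanations satisfy Assumptions 1 and 2. Every estimator errs by at least $\rho/(2\varepsilon)$ on one of them.

For (iii), use (i) if $\beta\le c_0/\sqrt n$. Otherwise $\beta^2n\log(1/\beta)\ge(c_0^2/2)\log n$, so the factor $\sqrt n$ in Theorem 9 is absorbed into the exponential. ∎

*Remark 16.* The ambiguity affects the frequency response. Let $N\ge n$ and $k_s\ge C$, and take $z$ as in (17). The transfer functions of $\theta_1$ and $\theta_1+z/2$ differ by at least $(1/4)/(3/2)=1/6$ in $H_\infty$-norm. Yet they explain the same data at noise level $Ce^{-ck_s}$.

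*Remark 17.* The offsets can be dispensed with. For binary inputs, the trajectory for $s=3$ is generated by the three linear subsystems $y(t)=u(t-m)$ and $y(t)=\pm Mu(t-m)$. For general inputs, one of the previous $D$ outputs always equals $\pm M$. The two constant subsystems can then be replaced by the $O(1/\beta)$ linear subsystems $y(t)=\pm y(t-j)$, $j\le D$.

## 6. CONCLUSIONS

For SARX systems satisfying Assumptions 1 and 2, open-loop input design secures $k$-balance and a noise gain independent of the order up to a switching fraction $c/\sqrt n$. When $\beta\sqrt n\to\infty$, no input and no estimator keeps the worst-case gain bounded, even with three subsystems and a known switching sequence. In this sense, $\ell_1$-norm minimization tolerates the optimal order of switching. With one input lag, an unrestricted number of subsystems and a small fixed $\beta$, the optimal gain is $e^{\Theta(n)}$.

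The factor $\log(1/\beta)$ between the two exponents remains open. So do the matching upper bound for $m>1$ and the exact exponent for a fixed number of subsystems when $\beta>n^{-1/3}$. Our lower bound chooses the switching after the input. It does not cover feedback experiments or switching laws that cannot anticipate a random input.
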